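# Positively Decomposable Gaussian Kernels on Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian kernel $\exp(-\lambda\|x-y\|^2)$ of a normed space is positive definite only if the norm comes from an inner product. Learning in reproducing kernel Krein spaces needs less, namely that the kernel be a difference of two positive definite kernels. We ask which norms this admits. We prove that if the two kernels can be chosen translation-invariant, or merely bounded, then the space is isomorphic to an inner product space. The distortion is at most polynomial in the size of the decomposition, whatever the dimension. On Banach spaces, unbounded decompositions still force cotype 2, and on $L^p$ they exist exactly when $p\le 2$. In the opposite direction, every norm in dimension at most three admits an invariant decomposition, while some norm in dimension four admits no decomposition at all.

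## 1 Introduction

The Gaussian kernel $\exp(-\lambda d(x,y)^2)$ is the usual way to turn a distance into a kernel, but it is rarely positive definite (PD). On a normed space it is PD only for inner product norms (Schoenberg, 1938), and a similar obstruction holds on geodesic spaces (Feragen et al., 2015). Ong et al. (2004) showed how to learn in a reproducing kernel Krein space (RKKS) instead. For this, the kernel need only have a PD decomposition $k=k_+-k_-$.

Da Costa et al. (2023) proved that the Gaussian kernel has such a decomposition, with invariant parts, on non-compact symmetric spaces and on Abelian Lie groups with a suitably chosen Riemannian metric. They also recall an example of Schwartz (1964), in which the duality pairing of a Banach space gives a kernel with no decomposition. Together, these suggest a question that does not seem to have been studied. The simplest Abelian groups, vector spaces, carry a non-Riemannian invariant metric for every non-Euclidean norm. For which norms does the Gaussian kernel decompose? We obtain the following answers.

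1. *Bounded decompositions exist only near Hilbert space.* If $k_+(x,x)+k_-(x,x)\le\kappa$ for all $x$, then the norm is within a factor $O(\kappa^{14})$ of an inner product norm, independently of the dimension. This is our main result, Theorem 11.
2. *Unbounded decompositions reach further, but not everywhere.* A Banach space whose Gaussian kernel has an RKKS has cotype 2. On $L^p[0,1]$, there is an RKKS if and only if $p\le2$.
3. *The choice of norm is irrelevant exactly up to dimension three.* Every norm on $\mathbb R^3$ admits an invariant decomposition. The trace norm on $2\times2$ Hermitian matrices admits no decomposition of any kind.

Earlier work on norm-dependent kernels concerns the PD case. Bretagnolle et al. (1966) showed that, for $1\le p\le2$, $\exp(-\|x\|^p)$ is PD exactly on subspaces of $L^p$. More general norm-dependent PD functions force an embedding into $L^0$ (Aharoni et al., 1985; Koldobsky, 2009) and cotype 2 (Yamasaki, 1990). Item 2 removes positivity from the last result, for the Gaussian. Neither of these two conclusions distinguishes $L^1$ from $L^2$, and Schoenberg's argument uses exact positivity, so item 1 needs a different method. A transition between dimensions three and four also occurs for isometric embeddings into $L^0$ (Kalton et al., 2007). Our proof of item 3 is independent of that result.

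**Paper organization and contributions:** Section 2 defines the cost of a decomposition and relates it to Gram matrices and signed measures. Section 3 treats fixed dimension, with a Fourier estimate for convex functions deferred to Appendix A. Section 4 proves the main theorem. Its key step shows that the mean squared norm of a Gaussian vector is almost additive in the covariance.

## 2 Kernels and Norms

Throughout, $X\neq\{0\}$ is a real normed space. Dilation changes $\lambda$ arbitrarily, so we fix
$$f(x)=\exp(-\|x\|^2/2),\qquad k(x,y)=f(x-y).$$
By taking real parts, we may assume that all kernels are real.

### 2.1 Positive decompositions and their cost

**Definition 1** A PD decomposition is an identity $k=k_+-k_-$ with $k_\pm$ PD kernels, not assumed continuous. It is *bounded*, or *invariant*, if both $k_\pm$ are bounded, or translation-invariant. The *cost* of $X$ is
$$\kappa(X)=\inf\ \sup_{x\in X}\big(k_+(x,x)+k_-(x,x)\big)\in[1,\infty],$$
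where the infimum is over all PD decompositions.

**Problem 2** For which $X$ does $k$ have a PD decomposition, and when is $\kappa(X)$ finite?

**Example 3** Let $X=L^p[0,1]$ with $1\le p\le2$. Then $\|x\|+\|y\|-\|x-y\|$ is PD (Schoenberg, 1938). The kernel $\|x\|+\|y\|$ has finite rank, so $\|x-y\|$ has a PD decomposition. Hence so does $\|x-y\|^2/2$, say $h_+-h_-$. Then
$$k=e^{h_-}\cosh h_+-e^{h_-}\sinh h_+$$
is a PD decomposition.

The next proposition collects standard arguments. The signed measure in part 3 was used for RKKS learning by Liu et al. (2021).

**Proposition 4**

1. $\kappa(X)$ *is the supremum of* $\|K\|_{\rm tr}/N$ *over all* $N$ *and all* $N\times N$ *Gram matrices* $K$ *of* $k$.
2. $\kappa(X)<\infty$ *if and only if* $k$ *has an invariant PD decomposition.*
3. *In that case, for each finite-dimensional subspace* $V$*, there is a real measure* $\mu$ *on* $V^*$ *with* $\|\mu\|\le\kappa(X)$ *and* $f(x)=\int e^{i\xi(x)}d\mu(\xi)$ *on* $V$.

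**Proof** For part 1, Tychonoff's theorem shows that $\kappa(X)$ is the supremum of the costs of finite subsets $F$. By the minimax theorem, the cost of $F$ is the supremum over probability vectors $p$ of
$$\inf\ \sum_{x\in F}p_x\big(k_+(x,x)+k_-(x,x)\big).$$
This is concave and nonnegative in $p$, so it suffices to take $p_x=n_x/N$ with positive integers $n_x$. The infimum is then the trace norm of $(\sqrt{p_xp_y}\,k(x,y))_{x,y}$. This equals $\|K\|_{\rm tr}/N$ for the sample in which $x$ occurs $n_x$ times.

For part 2, invariant PD kernels are bounded. Conversely, take a decomposition with $k_+(x,x)+k_-(x,x)\le c$ for all $x$. Average $k_\pm(x+z,y+z)$ over $z$ with an invariant mean on the Abelian group $X$. This gives PD functions $f_\pm$ with $f=f_+-f_-$ and $f_+(0)+f_-(0)\le c$.

For part 3, Bochner's theorem on the discrete group $V$ represents $f$ by a measure of norm at most $c$ on the Bohr compactification of $V^*$. A continuous function with such a representation is the transform of a measure on $V^*$ of norm at most $c$ (Rudin, 1962, Theorem 1.9.1). This measure is unique, and it is real because $f$ is real and even. Now let $c\downarrow\kappa(X)$. ∎

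### 2.2 Local feature maps

Write $B_r$ for the closed ball of radius $r$ about the origin.

**Lemma 5** *Suppose that* $X$ *is complete and* $k$ *has a PD decomposition. Then there are* $r\in(0,1]$*,* $\Lambda<\infty$ *and weakly continuous maps* $a,b$ *from* $B_r$ *to a Hilbert space such that*
$$k(x,y)=\langle a(x),b(y)\rangle,\qquad \|a(x)\|^2,\ \|b(y)\|^2\le\Lambda .$$
*For any normed space with* $\kappa(X)<\infty$*, this holds with* $r=1$ *and* $\Lambda=2\kappa(X)$.

**Proof** Let $\Phi_\pm$ be feature maps of $k_\pm$, and put $a=\Phi_+\oplus\Phi_-$ and $b=\Phi_+\oplus(-\Phi_-)$. If $\kappa(X)<\infty$, a suitable decomposition already gives the bounds.

In general, by Baire's theorem, some set $\{x:\|a(x)\|^2\le\Lambda\}$ is dense in a ball. For $x$ in that ball, choose $x_n\to x$ in the set, and redefine $a(x)$ and $b(x)$ as weak subsequential limits of $a(x_n)$ and $b(x_n)$. The factorization persists, by continuity of $k$ and taking one limit at a time. Translate the ball to the origin.

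Finally, project $b$ onto the closed span of the values of $a$, and then $a$ onto the closed span of the new values of $b$. Each map is now bounded and continuous against a total set of vectors, hence weakly continuous. ∎

On finite-dimensional subspaces, $a$ and $b$ are therefore strongly measurable, and we may integrate them.

## 3 Positive Decompositions for Gaussian Kernels: Fixed Dimension

**Theorem 6** *If* $n\le3$*, the Gaussian kernel of every norm on* $\mathbb R^n$ *has a continuous invariant PD decomposition. If* $n\ge4$*, the Gaussian kernel of some norm on* $\mathbb R^n$ *has no PD decomposition.*

Let $A(\mathbb R^n)$ be the Banach algebra of Fourier transforms of integrable functions. Its norm is invariant under invertible linear changes of variables, and its spectral radius is the supremum norm. The following result is proved in Appendix A.

**Proposition 7** *For every norm on* $\mathbb R^3$ *and every* $\chi\in C_c^\infty(\mathbb R^3\setminus\{0\})$*, we have* $\chi\|\cdot\|\in A(\mathbb R^3)$.

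**Lemma 8** *If* $\chi\|\cdot\|\in A(\mathbb R^n)$ *for all* $\chi\in C_c^\infty(\mathbb R^n\setminus\{0\})$*, then* $f\in A(\mathbb R^n)$.

**Proof** Choose $\zeta\in C_c^\infty(\mathbb R^n\setminus\{0\})$ such that the functions $\zeta_j=\zeta(2^{-j}\cdot)$, $j\in\mathbb Z$, sum to $1$ away from $0$. By homogeneity, $\zeta_j\|\cdot\|$ has norm $O(2^j)$ in $A$. Summing over $j\le J$ shows that $\|\cdot\|$ agrees on any given ball with an element of $A$. Hence $\chi f\in A$ for all $\chi\in C_c^\infty(\mathbb R^n)$.

Now take $\chi\in C_c^\infty(\mathbb R^n\setminus\{0\})$ with $0\le\chi\le1$ and $\chi=1$ on the support of $\zeta$. For $j\ge0$,
$$\|\zeta_jf\|_A=\|\zeta f^{4^j}\|_A\le\|\zeta\|_A\,\|(\chi f)^{4^j}\|_A .$$
The spectral radius of $\chi f$ is less than $1$, so these norms are summable. ∎

**Proof of Theorem 6** For $n=3$, Proposition 7 and Lemma 8 show that $\hat f$ is integrable. Its positive and negative parts give the decomposition. Smaller $n$ follow by restriction.

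For the second claim, it suffices by restriction to treat $\mathbb R^3\times\mathbb R$ with the norm $\max(|x|,|t|)$, where $|x|$ is the Euclidean norm. In the basis of Pauli matrices, this is half the trace norm on $2\times2$ Hermitian matrices.

Suppose that $k$ has a PD decomposition, and apply Lemma 5. Put $\delta=r/4$ and $g(x)=f(x,\delta)$. Then $g(x-y)=\langle a(x,\delta),b(y,0)\rangle$ for $|x|,|y|\le r$. Let $\varphi$ be a smooth radial function, positive for $|x|<r$ and zero elsewhere. Set $u=g\cdot(\varphi*\varphi)$. Then
$$\hat u(\xi)=\iint e^{-i\xi\cdot(x-y)}\big\langle\varphi(x)a(x,\delta),\varphi(y)b(y,0)\big\rangle\,dx\,dy$$
is the inner product of two vector-valued Fourier transforms. It is therefore integrable, by Plancherel's theorem.

On the other hand, $u$ is radial. Its profile is continuous and piecewise smooth, and the derivative of the profile jumps only at radius $\delta$. Integration by parts gives, for $\rho=|\xi|\to\infty$,
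$$\hat u(\xi)=\frac{4\pi}{\rho}\int_0^\infty s\,u(s)\sin(\rho s)\,ds=c\,\frac{\sin(\rho\delta)}{\rho^3}+O(\rho^{-4}),\qquad c\ne0 .$$
This is not integrable on $\mathbb R^3$, a contradiction. ∎

**Example 9** For $1\le p<\infty$, the function $|t|^p$ is locally Lipschitz, hence locally in $A(\mathbb R)$ by Bernstein's theorem. By the Wiener–Lévy theorem, $(\sum_i|x_i|^p)^{1/p}$ satisfies the hypothesis of Lemma 8. So $\kappa(\ell_p^n)<\infty$ for every $n$.

**Remark 10** The obstruction in dimension four is a kink along a curved hypersurface. Such a kink is also present in the non-trace-class squared distance on odd-dimensional projective spaces found by Ma and Stepanov (2024). Our counterexample is a uniform limit of Schwartz functions. Thus the closure under pointwise limits stated in Da Costa et al. (2023, Section 2.3) requires a bound on the decompositions. We do not use that statement.

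## 4 Positive Decompositions for Gaussian Kernels: Arbitrary Dimension

Let $d(X)$ be the infimum of those $D$ for which some inner product norm satisfies $|x|\le\|x\|\le D|x|$ on $X$. In this section, the constants in $\lesssim$ and $O(\cdot)$ are absolute.

**Theorem 11** *Every real normed space satisfies*
$$d(X)\lesssim\kappa(X)^{14}.$$
*In particular, a Banach space is isomorphic to a Hilbert space if and only if the Gaussian kernel of some equivalent norm has an invariant, or a bounded, PD decomposition.*

Let $g_i$ be independent standard Gaussian variables. Define $T(X)$ and $C(X)$ as the least constants such that, for all finite families in $X$,
$$C(X)^{-1}\sum_i\|x_i\|^2\le\mathbb E\Big\|\sum_ig_ix_i\Big\|^2\le T(X)\sum_i\|x_i\|^2 .$$
Their finiteness is called type 2 and cotype 2, respectively. The theorem of Kwapień (1972) states that
$$d(X)^2\le T(X)\,C(X).\tag{1}$$
We bound the two factors separately.

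### 4.1 Cotype

**Proposition 12** *If* $X$ *is a Banach space and* $k$ *has a PD decomposition, then* $C(X)<\infty$*. For every normed space,* $C(X)\lesssim\kappa(X)^2$.

**Proof** Take $r,\Lambda,a,b$ from Lemma 5. Let $x_1,\dots,x_N$ be nonzero, and put $u_i=x_i/\|x_i\|$ and $G=\sum_ig_ix_i$. Rescale so that $\mathbb E\|G\|^2=\delta^2$, where $\delta>0$ will depend only on $r$.

Let $\chi:X\to[0,1]$ be $2/r$-Lipschitz, equal to $1$ on $B_{r/4}$ and to $0$ outside $B_r$. Define
$$\Psi_i(y)=\frac{\chi(y)}r\int_0^rf(tu_i-y)\,dt=\langle\alpha_i,\chi(y)b(y)\rangle,\qquad\alpha_i=\frac1r\int_0^ra(tu_i)\,dt .$$
Bessel's inequality for the orthonormal system $(g_i)$ gives
$$\sum_i\big(\mathbb E\,g_i\Psi_i(G)\big)^2\le\Lambda\sum_i\big\|\mathbb E\,g_i\chi(G)b(G)\big\|^2\le\Lambda^2 .$$

The function $\Psi_i$ is Lipschitz with constant $L=1+2/r$. For $\|y\|<r/4$, its derivative in the direction $u_i$ is
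$$\frac{f(y)-f(ru_i-y)}r\ \ge\ c:=\frac{e^{-r^2/32}-e^{-9r^2/32}}r>0 .$$
Let $p=\mathbb P(\|G\|\ge r/4)\le16\delta^2/r^2$. Gaussian integration by parts in $g_i$ gives
$$\mathbb E\,g_i\Psi_i(G)\ge\big(c(1-p)-Lp\big)\|x_i\|\ge c\|x_i\|/2$$
when $\delta$ is small enough. Hence $C(X)\le4\Lambda^2/(c\delta)^2$. Since $c$ and $\delta$ depend only on $r$, both claims follow. ∎

### 4.2 Approximate additivity

From now on, let $\kappa=\kappa(X)<\infty$. Fix a finite-dimensional subspace $V\ne\{0\}$ and the measure $\mu$ of Proposition 4. For a covariance $\Sigma$ on $V$, let $G_\Sigma$ be the corresponding centered Gaussian vector, and put
$$m(\Sigma)=\mathbb E\|G_\Sigma\|^2,\qquad w(\Sigma)=\sup_{\|\xi\|_{V^*}\le1}\langle\Sigma\xi,\xi\rangle .$$
Both functions are positively homogeneous and increasing in $\Sigma$, and $w\le m$. Both $w$ and $\sqrt m$ are subadditive, and $m(x\otimes x)=w(x\otimes x)=\|x\|^2$. The Gaussian Poincaré inequality gives
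$$\operatorname{Var}\|G_\Sigma\|^2\le4\,m(\Sigma)\,w(\Sigma).\tag{2}$$

The following identity adapts a computation from probabilistic proofs of Schoenberg's theorem on radial functions (Khoshnevisan, 2005).

**Lemma 13** *The image of* $\mu$ *under* $\xi\mapsto\langle\Sigma\xi,\xi\rangle$ *is the law of* $\|G_\Sigma\|^2$.

**Proof** For $s\ge0$,
$$\mathbb E\,e^{-s\|G_\Sigma\|^2/2}=\mathbb Ef(\sqrt s\,G_\Sigma)=\int e^{-s\langle\Sigma\xi,\xi\rangle/2}d\mu(\xi).$$
A finite signed measure on $[0,\infty)$ is determined by its Laplace transform. ∎

For an inner product norm, $m$ is additive. We now show that finite cost forces it to be nearly so. The powers of $f$ are dilates of $f$, so this is in the spirit of the theorem of Beurling and Helson (1953) on transforms with bounded powers.

**Proposition 14** *If* $\Sigma=\Sigma_0+\Sigma_1$ *is a sum of covariances, then*
$$|m(\Sigma)-m(\Sigma_0)-m(\Sigma_1)|\lesssim\kappa^3\,m(\Sigma)^{7/8}\,w(\Sigma)^{1/8}.$$

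**Proof** Normalize $m(\Sigma)=1$ and put $\sigma=\sqrt{w(\Sigma)}$. We may assume $\sigma<1/2$, as the claim is trivial otherwise. For $t\in[0,1]$, set
$$\Sigma_t=(1-t)\Sigma_0+t\Sigma_1,\qquad Y_t=\|G_{\Sigma_t}\|^2,\qquad h(t)=\mathbb EY_t,\qquad q_\xi(t)=\langle\Sigma_t\xi,\xi\rangle .$$
Each $q_\xi$ is affine and nonnegative on $[0,1]$. Since $\Sigma_t\le\Sigma$, we have $h\le1$ and, by (2), $\operatorname{Var}Y_t\le4\sigma^2$. We must show that
$$|2h(1/2)-h(0)-h(1)|\lesssim\kappa^3\sigma^{1/4}.$$

*I: On a part of every interval, $h$ is close to an affine function.* By Lemma 13 and Chebyshev's inequality, for every $t$,
$$|\mu|\{\xi:|q_\xi(t)-h(t)|\le4\sigma\}\ge3/4 .$$
Integrate over an interval $I\subset[0,1]$ and use $\|\mu\|\le\kappa$. By Fubini's theorem, some $\xi$ satisfies
$$\big|\{t\in I:|q_\xi(t)-h(t)|\le4\sigma\}\big|\ge|I|/(2\kappa).\tag{3}$$

*II: Everywhere, $h$ is close to a smooth function.* Let
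$$F(t)=\mathbb Ee^{-Y_t}=\int e^{-q_\xi(t)}d\mu(\xi),\qquad M=-\log F .$$
Jensen's inequality gives $F\ge e^{-h}\ge e^{-1}$. Also $|F-e^{-h}|\le\mathbb E|Y_t-h(t)|\le2\sigma$. Hence $|M-h|\le6\sigma$.

Put $\tau(t)=\min(t,1-t)$. Then $|q_\xi'|\le q_\xi(0)+q_\xi(1)\le q_\xi(t)/\tau(t)$. Differentiation under the integral gives $|F^{(j)}|\lesssim\kappa\tau^{-j}$ on $(0,1)$ for $j\le3$. So, for an absolute constant $K$,
$$|M''|\le K\kappa^3\tau^{-2},\qquad|M'''|\le K\kappa^3\tau^{-3}.$$

*III: The second derivative of $M$ is small.* Fix $t_0\in(0,1)$. Write $\tau=\tau(t_0)$, and suppose $\beta=|M''(t_0)|>0$. Let $I$ be the interval centered at $t_0$ of radius
$$\ell=\beta\tau^3/(16K\kappa^3)\le\tau/16 .$$
On $I$ we have $|M'''|\le8K\kappa^3\tau^{-3}$, and hence $|M''|\ge\beta/2$.

By (3), some $\xi$ satisfies $|M-q_\xi|\le10\sigma$ on a subset of $I$ of measure at least $\ell/\kappa$. This subset contains three points at mutual distances at least $s=\ell/(3\kappa)$. The second divided difference of $M-q_\xi$ at these points has absolute value at most $20\sigma/s^2$. By the mean value theorem, its absolute value is at least $\beta/4$. Thus $\beta^3\tau^6\lesssim\kappa^8\sigma$, and so
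$$|M''(t)|\lesssim\kappa^3\sigma^{1/3}\tau(t)^{-2}\qquad(0<t<1).$$

*IV: Integration.* It follows that
$$|2M(1/2)-M(\sigma)-M(1-\sigma)|\le\int_\sigma^{1-\sigma}\tau\,|M''|\,dt\lesssim\kappa^3\sigma^{1/3}\log(1/\sigma)\lesssim\kappa^3\sigma^{1/4}.$$
Replacing $M$ by $h$ costs $O(\sigma)$. Finally,
$$(1-\sigma)h(0)\le h(\sigma)\le\big(\sqrt{h(0)}+\sqrt\sigma\big)^2,$$
so $|h(\sigma)-h(0)|\lesssim\sqrt\sigma$. Likewise $|h(1-\sigma)-h(1)|\lesssim\sqrt\sigma$. ∎

### 4.3 Type

Repeated halving of a sum of covariances incurs the error of Proposition 14 once per step, and the number of steps is unbounded. Slow growth of this kind cannot be ignored: other natural conditions, such as the Johnson–Lindenstrauss property, allow it (Johnson and Naor, 2010). We remove it by sampling the covariance, as in Maurey's empirical method, and splitting off its leading eigenspaces as the sample grows.

**Proposition 15** $T(X)\lesssim\kappa^{25}$.

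**Proof** It suffices to bound $T=T(V)\in[1,\infty)$. By (1) and Proposition 12, $V$ has a Euclidean norm with
$$|x|\le\|x\|\le D|x|,\qquad D^2\lesssim\kappa^2T .$$
We use it to view covariances as positive semidefinite operators. Then $m(S)\le D^2\operatorname{tr}S$ and $|w(S)-w(S')|\le D^2\|S-S'\|_{\rm op}$. So, if $\operatorname{tr}(S+S')\le2$, Proposition 14 gives
$$|m(S+S')-m(S)-m(S')|\lesssim\kappa^3D^2\|S+S'\|_{\rm op}^{1/8}.\tag{4}$$

Generating $G_S$ and $G_{S'}$ from one standard Gaussian vector shows that $|m(S)^{1/2}-m(S')^{1/2}|\le D\|S^{1/2}-S'^{1/2}\|_{\rm HS}$. Moreover, $\|S^{1/2}-S'^{1/2}\|_{\rm HS}^2\le\|S-S'\|_{\rm tr}$ (Powers and Størmer, 1970). For $S,S'$ of trace at most $2$, we obtain
$$|m(S)-m(S')|\lesssim D^2\|S-S'\|_{\rm tr}^{1/2}.\tag{5}$$

Fix $\Sigma=\sum_ix_i\otimes x_i$ with $x_i\ne0$ and $\sum_i\|x_i\|^2=1$. The supremum of $m(\Sigma)$ over such choices is $T$.

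*I: Sampling.* Let $z_1,z_2,\dots$ be independent, each equal to $x_i/\|x_i\|$ with probability $\|x_i\|^2$. Put
$$S_j=2^{-j}\sum_{l\le2^j}z_l\otimes z_l .$$
Both $\Sigma$ and every $S_j$ satisfy $\operatorname{tr}\le1$, $w\le1$ and $m\le T$. Also $\mathbb ES_j=\Sigma$ and $\mathbb E\|S_j-\Sigma\|_{\rm HS}^2\le2^{-j}$.

The operator $S_{j+1}$ is a sum of two copies of $S_j/2$. So Proposition 14 gives $\mathbb E\,m(S_{j+1})\le\mathbb E\,m(S_j)+O(\kappa^3T^{7/8})$. Since $m(S_0)=1$,
$$\mathbb E\,m(S_J)\lesssim J\kappa^3T^{7/8}\qquad(J\ge1).\tag{6}$$

*II: Leading eigenspaces.* Order an orthonormal eigenbasis of $\Sigma$ by decreasing eigenvalue. Let $P_j$ be the projection onto its first $n_j=\lceil2^{j/2}\rceil$ vectors, with $P_j=I$ if $n_j\ge\dim V$. Let $R_j=I-P_j$. Since $\operatorname{tr}\Sigma\le1$,
$$\|R_j\Sigma\|_{\rm op}\le2^{-j/2},\qquad\mathbb E\|R_jS_lR_j\|_{\rm op}\le2\cdot2^{-j/2}\quad(l\ge j).\tag{7}$$

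Define $H_j=P_j\Sigma+R_jS_jR_j$, which has trace at most $2$. With $\Delta=S_j-\Sigma$, we have $S_j-H_j=\Delta-R_j\Delta R_j$. This operator has rank at most $2n_j$ and Hilbert–Schmidt norm at most $\|\Delta\|_{\rm HS}$. Therefore
$$\mathbb E\|S_j-H_j\|_{\rm tr}\lesssim2^{-j/4}.\tag{8}$$

*III: The remaining eigenspaces give summable errors.* Put $b_j=\mathbb E\,m(R_jS_jR_j)$ and $W_j=(R_j-R_{j+1})\Sigma$, so that
$$R_jH_{j+1}R_j=W_j+R_{j+1}S_{j+1}R_{j+1}.$$
Write $\approx$ for equality up to $O(\kappa^3D^22^{-j/16})$. Then
$$b_j\approx\mathbb E\,m(R_jS_{j+1}R_j)\approx\mathbb E\,m(R_jH_{j+1}R_j)\approx m(W_j)+b_{j+1}.$$
The first step splits the sample in half and uses (4) and (7). The second uses (5) and (8), and the third uses (4) and (7). In each, Jensen's inequality moves the expectation inside the fractional power.

By (4) and (7), we also have $m(R_j\Sigma)\approx m(W_j)+m(R_{j+1}\Sigma)$. Subtracting gives
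$$m(R_j\Sigma)-b_j\approx m(R_{j+1}\Sigma)-b_{j+1}.$$
These differences vanish for large $j$, because then $R_j=0$. Let $J\ge1$ be the least integer with $\kappa^3D^22^{-J/16}\le1$. Summing over $j\ge J$ gives
$$|m(R_J\Sigma)-b_J|\lesssim1,\qquad J\lesssim\log(2\kappa T).\tag{9}$$

*IV: Conclusion.* By (5), (8) and the choice of $J$,
$$\mathbb E\,m(H_J)\le\mathbb E\,m(S_J)+O(1)\lesssim T,\qquad\mathbb E\,w(H_J)\le1+D^2\,\mathbb E\|S_J-H_J\|_{\rm op}\lesssim1 .$$
Apply Proposition 14 to $\Sigma=P_J\Sigma+R_J\Sigma$, and use (9). Then apply it to the two summands of $H_J$, taking expectations with Hölder's inequality. This gives
$$m(\Sigma)\le m(P_J\Sigma)+b_J+O(\kappa^3T^{7/8})\le\mathbb E\,m(H_J)+O(\kappa^3T^{7/8}).$$
By (6), the right side is $O(J\kappa^3T^{7/8})$. Taking the supremum over $\Sigma$, we find
$$T\lesssim\kappa^{24}\log^8(2\kappa T)\lesssim\kappa^{24}(\kappa T)^{1/26},$$
and hence $T\lesssim\kappa^{25}$. ∎

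**Proof of Theorem 11** By (1) and Propositions 12 and 15, $d(X)^2\lesssim\kappa^{27}$. The second statement follows from Proposition 4 and the positive definiteness of the Gaussian kernel on a Hilbert space. ∎

### 4.4 Consequences

**Corollary 16** *On* $L^p[0,1]$*,* $1\le p\le\infty$*, the Gaussian kernel has a PD decomposition if and only if* $p\le2$*. It has an invariant or bounded one if and only if* $p=2$.

**Proof** The space fails cotype 2 for $p>2$, and is not isomorphic to a Hilbert space for $p\ne2$. Apply Example 3, Proposition 12 and Theorem 11. ∎

**Example 17** Since $d(\ell_p^n)=n^{|1/p-1/2|}$, the finite costs of Example 9 grow at least like a power of $n$ when $p\ne2$. By Proposition 4, for large $n$ there are data sets in $\ell_p^n$ whose Gram matrices have total negative eigenvalue mass exceeding their trace by a factor of order $n^{|1/p-1/2|/14}$.

**Example 18** In Theorem 11, "isomorphic" cannot be replaced by "isometric". By Theorem 6 and the product form of the kernel, $\kappa(\ell_2\oplus_2F)<\infty$ for every three-dimensional $F$.

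Nor can "some equivalent norm" be replaced by "every equivalent norm". On $\ell_2\oplus_p\ell_2$, let $\Sigma_0$ and $\Sigma_1$ be $1/n$ times the identity on $n$-dimensional subspaces of the two summands. Then $m(\Sigma_0)=m(\Sigma_1)=1$, while $m(\Sigma_0+\Sigma_1)\to2^{2/p}$ and $w(\Sigma_0+\Sigma_1)\to0$. By Proposition 14, the cost is infinite unless $p=2$.

## 5 Conclusion

Passing from Hilbert to Krein spaces makes the Gaussian kernel available for every norm in dimension at most three, and for many norms in each higher dimension. If the decomposition must stay bounded as the dimension grows, however, Schoenberg's obstruction returns in isomorphic form. We do not expect the exponent $14$ to be sharp. We also leave open which Banach spaces of cotype 2 admit an unbounded decomposition.

## Appendix A.

In this appendix we prove Proposition 7. Bernstein's classical argument only bounds the integral of the Fourier transform over each dyadic shell by a constant. To make these integrals summable, we show that a convex function of two variables is nearly a function of one variable in most places where it bends sharply.

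Write $\pi(x)=(x_1,x_2)/x_3$. After a partition of unity and a linear change of variables, $\chi$ is supported in $\{1<x_3<2,\ |\pi(x)|<1\}$. Then
$$u:=\chi\|\cdot\|=\psi\cdot(h\circ\pi),\qquad\psi=x_3\chi,\qquad h(y)=\|(y,1)\|.$$
After multiplication by a constant, $h$ is convex and $1$-Lipschitz on $\mathbb R^2$, with $|h(0)|<1$. For every such $h$ we show that
$$\int_{\mathcal S}|\hat u|\lesssim R^{-1/100},\qquad\mathcal S=\{R\le|\xi|\le2R\},\quad R\ge2,\tag{10}$$
with constants depending only on $\chi$. Summing over dyadic $R$ then proves the proposition. By mollification, we may assume that $h$ is smooth.

Put $r=R^{-1/2}$, $\eta=R^{-1/20}$ and $\theta=\eta^2$. For $\nu\in r\mathbb Z^2$ with $|\nu|\le2$, let $K_\nu$ be the convex hull of $\nabla h(B(\nu,r))$, where discs are closed. Let $\ell_\nu\le2$ be its diameter, and let $\omega_\nu$ be its least width, attained in the unit direction $\tau_\nu$. Let $L_\nu$ be the tangent affine function of $h$ at $\nu$, and put $h_\nu=h-L_\nu\ge0$.

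**Lemma 19**

1. $\int_{B(\nu,r)}|D^2h|\lesssim\ell_\nu r$ *and* $\sum_\nu\ell_\nu r\lesssim1$.
2. *There are* $O(\theta^{-4})$ *indices* $\nu$ *with* $\omega_\nu>\theta$.

**Proof** By convexity, $|D^2h|\lesssim\Delta h$. The first bound follows from the divergence theorem, since $|\nabla h_\nu|\le\ell_\nu$ on $B(\nu,r)$.

Some point of $B(\nu,r)$ has $|\nabla h_\nu|\ge\ell_\nu/2$. The tangent plane there shows that $h_\nu\ge\ell_\nu r/2$ on a third of the circle $\partial B(\nu,4r)$. On the whole circle, the outward derivative of $h_\nu$ is at least $h_\nu/(4r)\ge0$. Hence $\int_{B(\nu,4r)}\Delta h\gtrsim\ell_\nu r$. These discs have bounded overlap and lie in $B(0,6)$, where $\int\Delta h\le12\pi$. This proves part 1.

Suppose $\omega_\nu>\theta$. By Blaschke's inradius bound, $K_\nu$ contains a disc $B(p,\theta/3)$. For all $y\in\mathbb R^2$, the inequality
$$h(y)\ge h(\nu)+q\cdot(y-\nu)-2r$$
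holds for $q\in\nabla h(B(\nu,r))$, and hence for $q\in K_\nu$. For $q\in B(p,\theta/6)$, it follows that
$$h(y)-h(\nu)-q\cdot(y-\nu)\ge\theta|y-\nu|/6-2r .$$
The left side therefore attains its minimum in $B(\nu,12r/\theta)$, at a point where $\nabla h=q$. Thus $\int_{B(\nu,12r/\theta)}\det D^2h\gtrsim\theta^2$. These discs overlap $O(\theta^{-2})$ times. The total Monge–Ampère mass $\int\det D^2h$ is the area of $\nabla h(\mathbb R^2)$, which is at most that of the unit disc. Part 2 follows. ∎

**Proof of (10)** Take a smooth partition of unity $\varphi_\nu=\varphi((\cdot-\nu)/r)$ with $\varphi_\nu$ supported in $B(\nu,r)$. Put
$$g_\nu=\varphi_\nu h_\nu,\qquad u_\nu=\psi\cdot(g_\nu\circ\pi).$$
The remainder $u-\sum_\nu u_\nu=\psi\cdot(\sum_\nu\varphi_\nu L_\nu)\circ\pi$ has eighth derivatives $O(r^{-8})$. It contributes $O(R^3(rR)^{-8})=O(R^{-1})$ to (10).

For $v\in C_c^\infty(\mathbb R^3)$, Plancherel's theorem applied to coordinate differences of step $1/R$ gives
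$$\int_{\mathcal S}|\hat v|^2\lesssim R^{-1}\|v\|_\infty\|\nabla v\|_1.\tag{11}$$
We have $|g_\nu|\lesssim\ell_\nu r$ and $|\nabla g_\nu|\lesssim\ell_\nu$, and $\|D^2g_\nu\|_1\lesssim\ell_\nu r$ by Lemma 19. The support of $u_\nu$ has volume $O(r^2)$. Thus $\|\nabla u_\nu\|_\infty\lesssim\ell_\nu$ and $\|D^2u_\nu\|_1\lesssim\ell_\nu r$. Applying (11) to the partial derivatives gives
$$\int_{\mathcal S}|\hat u_\nu|^2\lesssim E_\nu:=\ell_\nu^2rR^{-3}.\tag{12}$$

Let $e=(\nu,1)$. On the support of $u_\nu$, we have $\partial_e\pi=(\nu-\pi)/x_3=O(r)$. Hence $\|\partial_eu_\nu\|_\infty\lesssim\ell_\nu r$ and $\|\nabla\partial_eu_\nu\|_1\lesssim\ell_\nu r^2$. By (11),
$$\int_{\mathcal S}\frac{|e\cdot\xi|^2}{(rR)^2}|\hat u_\nu|^2\lesssim E_\nu.\tag{13}$$
We now divide the indices into three classes.

*I: $\ell_\nu\le\eta$.* Let $U$ be the sum of these $u_\nu$. Bounded overlap and Lemma 19 give $\|\nabla U\|_\infty\lesssim\eta$ and $\|D^2U\|_1\lesssim1$. So $\int_{\mathcal S}|\hat U|^2\lesssim\eta R^{-3}$ by (11), and $\int_{\mathcal S}|\hat U|\lesssim\eta^{1/2}=R^{-1/40}$.

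*II: $\ell_\nu>\eta$ and $\omega_\nu>\theta$.* The weight $W=1+|e\cdot\xi|^2/(rR)^2$ satisfies $\int_{\mathcal S}W^{-1}\lesssim rR^3$. By (12), (13) and the Cauchy–Schwarz inequality, $\int_{\mathcal S}|\hat u_\nu|\lesssim\ell_\nu r$. By Lemma 19, this class contributes $O(\theta^{-4}r)=O(R^{-1/10})$.

*III: $\ell_\nu>\eta$ and $\omega_\nu\le\theta$.* Let $\tau=(\tau_\nu,0)$, and write
$$\partial_\tau u_\nu=v_1+v_2,\qquad v_1=\chi\cdot(\varphi_\nu\,\partial_{\tau_\nu}h_\nu)\circ\pi .$$
Then $\|v_1\|_\infty\lesssim\omega_\nu\le\eta\ell_\nu$ and $\|\nabla v_1\|_1\lesssim\ell_\nu r$. The term $v_2$ contains no derivative of $h_\nu$, so $|\nabla v_2|\lesssim\ell_\nu/r$ and $\|\nabla v_2\|_2^2\lesssim\ell_\nu^2$. Use (11) for $v_1$, Plancherel's theorem for $v_2$, and $1/(rR)\le\eta$. This gives
$$\int_{\mathcal S}|\tau\cdot\xi|^2|\hat u_\nu|^2\lesssim\eta\ell_\nu^2rR^{-1}+\ell_\nu^2R^{-2}\lesssim\eta R^2E_\nu .$$

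We may therefore use the larger weight $W'=W+|\tau\cdot\xi|^2/(\eta R^2)$. The vectors $e$, $\tau$ and $(\tau_\nu^\perp,0)$ are bounded and have determinant $\pm1$. Changing variables gives $\int_{\mathcal S}1/W'\lesssim r\eta^{1/2}R^3\log R$. By the Cauchy–Schwarz inequality,
$$\int_{\mathcal S}|\hat u_\nu|\lesssim\ell_\nu r\,\eta^{1/4}\sqrt{\log R}.$$
By Lemma 19, this class contributes $O(R^{-1/80}\sqrt{\log R})$. Adding the contributions proves (10). ∎

## References

- I. Aharoni, B. Maurey and B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.* 52, 1985.
- A. Beurling and H. Helson. Fourier–Stieltjes transforms with bounded powers. *Math. Scand.* 1, 1953.
- J. Bretagnolle, D. Dacunha-Castelle and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2, 1966.
- N. Da Costa, C. Mostajeran, J.-P. Ortega and S. Said. Geometric learning with positively decomposable kernels. arXiv:2310.13821, 2023.
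- A. Feragen, F. Lauze and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.
- W. B. Johnson and A. Naor. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete Comput. Geom.* 43, 2010.
- N. J. Kalton, A. Koldobsky, V. Yaskin and M. Yaskina. The geometry of $L_0$. *Canad. J. Math.* 59, 2007.
- D. Khoshnevisan. Schoenberg's theorem via the law of large numbers. arXiv:math/0504603, 2005.
- A. Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.
- S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* 44, 1972.
- F. Liu, X. Huang, Y. Chen and J. Suykens. Fast learning in reproducing kernel Krein spaces via signed measures. *AISTATS*, 2021.
- T. Ma and E. Stepanov. On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv:2401.11571, 2024.
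- C. S. Ong, X. Mary, S. Canu and A. Smola. Learning with non-positive kernels. *ICML*, 2004.
- R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
- W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.
- L. Schwartz. Sous-espaces hilbertiens d'espaces vectoriels topologiques et noyaux associés. *J. Analyse Math.* 13, 1964.
- Y. Yamasaki. On norm-dependent positive definite functions. *Publ. RIMS* 26, 1990.
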